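\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ac}{\mathrm{Adv}_{\mathrm c}}
\newcommand{\Aq}{\mathrm{Adv}_{\mathrm q}}
\newcommand{\Lp}[1]{\|#1\|_{L_p}}
\allowdisplaybreaks

\title{On the Storage Needed to Break Maurer's Protocol in the General Bounded Storage Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maurer's protocol encrypts $m$ bits with the XOR of $k$ windows, taken at secret cyclic offsets from $k$ public random rows of length $n$. Moltafet, Sadjadpour, and Rezki bound the advantage of a storage-bounded adversary by $m$ times a bound for one bit. We determine, up to a constant factor, how much storage any analysis of this protocol can tolerate. For $k\ge2$, $m\le n/2$, and sufficiently large $n$, the least storage that gives advantage $1/2$ is $\Theta(kn/m^{1/k})$ bits, with absolute constants. More precisely, with $\gamma kn\ge16k\log n$ bits the best advantage is $\min\{1,\sqrt{m\gamma^k}\}$, up to a constant factor and a constant-factor change of $\gamma$. With quantum storage, the threshold is $kn/m^{1/\lceil k/2\rceil}$ qubits, within a factor $O(\log n)$. In particular, for two rows and $m=n/2$, the protocol resists $o(\sqrt n)$ bits but is broken by $O(\log n)$ qubits. The main tool is a level-$k$ inequality that remains valid when the adversary sees every bit that precedes the $k$ bits in question.

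\emph{Index Terms--} Bounded storage model, semantic security, quantum storage, hidden matching.
\end{abstract}

\section{Introduction}
A perfectly secret cipher needs a key as long as the message \cite{Shannon}. Maurer's bounded storage model \cite{Maurer} avoids this cost without a computational assumption. A long random string is broadcast, the adversary can keep only $\beta$ bits about it, and the key may be disclosed after the broadcast. In Maurer's protocol, the string consists of $k$ rows of $n$ bits. A key of $k\log n$ bits selects a cyclic offset in each row, and the $m$-bit pad is the XOR of the windows that start at these offsets. We write $\gamma=\beta/(kn)$.

Maurer analyzed adversaries who keep original bits of the string. Arbitrary recording functions were treated, for other protocols, in \cite{CM,ADR}. Dziembowski and Maurer \cite{DM} proved security for a version of Maurer's protocol with slightly longer, non-cyclic rows, and for suitable parameters they allow $\gamma$ arbitrarily close to one. Lu \cite{Lu} and Vadhan \cite{Vadhan} obtained shorter keys from extractors. Constructions secure against quantum storage were studied in \cite{KT,TaShma}.

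Moltafet, Sadjadpour, and Rezki \cite{MSR} return to the cyclic protocol. For $\gamma=0.45$, they state the bound $m(2^{-k/6+1}+2^{-0.002kn+2})$ on the advantage, obtained by treating one pad bit and then paying a factor $m$. This method has an inherent limit. Once $\beta\ge16k\log n$, one bit can be predicted with advantage about $\gamma^{k/2}$, so the method cannot go beyond $\gamma\approx m^{-2/k}$. The obvious attack keeps random bits and waits for a pad bit whose $k$ inputs were all kept. It needs $\gamma\approx m^{-1/k}$. For two rows and $m=n/2$, these arguments leave undecided the whole range from $O(\log n)$ to $\sqrt n$ bits.

The corresponding gap has been closed when the key is far longer. In the hidden matching problem of Bar-Yossef, Jayram, and Kerenidis \cite{BJK} and its generalizations, the pad consists of the parities of $m$ \emph{uniformly random} disjoint $k$-sets. For fixed $k$, the classical threshold is then of order $n/m^{1/k}$. This is due to Gavinsky, Kempe, Kerenidis, Raz, and de Wolf \cite{GKKRW} for $k=2$, and to Verbin and Yu \cite{VY} for larger $k$; see \cite{AD} for the dependence on $m$. Security against order $n/m^{2/k}$ qubits is proved in \cite{SWY,AD}, and further generalizations appear in \cite{BDKV}. The authors of \cite{GKKRW} deduce that a bounded storage scheme can be exponentially weaker against quantum storage, and note that their key is longer than their pad.

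The proofs in \cite{GKKRW,VY,SWY,AD} suppress high-degree Fourier coefficients by averaging over the matching. Maurer's protocol has only $n^k$ keys, which is too few for that argument. The closest result we know for so few matchings is Gavinsky's $\Omega(\sqrt n)$ bound for two cyclically shifted rows \cite[Lemma~3]{Gavinsky}. It requires independent noise of constant rate on the output, and the protocol has no such noise.

In this paper, we show that for $k\ge2$, $m\le n/2$, and large $n$, the classical threshold of Maurer's protocol is $\Theta(kn/m^{1/k})$. Thus, for fixed $k$, a key of $k\log n$ bits withstands the same order of storage as a random hypermatching. We also locate the quantum threshold, $kn/m^{1/\lceil k/2\rceil}$, within a factor $O(\log n)$. For odd $k$, this exponent is stronger than the one in \cite{SWY,AD}. The case $k=2$ shows that the exponential separation of \cite{GKKRW} occurs in Maurer's original protocol.

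The attacks adapt known ideas: soft covering \cite{Wyner,Cuff}, and the hidden matching measurement \cite{BJK} applied to product states like those of \cite{AL}. The main work is to prove that no attack does much better. We cut each row at a random place and give the adversary all bits before the current position. We then prove a level-$k$ inequality that tolerates this side information, and sum over the pad with the chain rule for entropy. The use of a norm with exponent near one follows \cite{KKL,BRW}, and summing a two-point inequality along a martingale is a classical device \cite{Pisier}. Our two-point inequality concerns a \emph{pair} of functions, which allows it to be applied to one row after another. For quantum storage, the pair is replaced by a matrix factorization. Its use for odd $k$ was suggested by the count of pairs at odd Hamming distance in \cite{RR}.

\subsection{Organization}
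Section~\ref{sec:main} describes the protocol and states the results. Section~\ref{sec:sec} proves the upper bounds on the advantage. Section~\ref{sec:att} gives the attacks and derives the thresholds, and Section~\ref{sec:con} concludes. The lemmas are proved in the Appendix.

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, and $\log$ has base $2$. Entropy $H$, mutual information $I$, and the binary entropy function $h$ are measured in bits. For matrices, $\preceq$ is the positive semidefinite order, $\|\cdot\|_1$ is the trace norm, and $\|\cdot\|_2$ is the Frobenius norm. Standard facts about matrices and quantum information can be found in \cite{Bhatia,Watrous}.

\section{The Protocol and Main Results}\label{sec:main}
Throughout, $k,n,m,\beta$ are positive integers with $n\ge2$ and $m\le n$. We put
\begin{equation}\label{eq:par}
\gamma=\frac{\beta}{kn},\qquad N=n-m+1,\qquad r=\frac\beta k+\log n,\qquad d=\lceil k/2\rceil .
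\end{equation}

\subsection{The Protocol}
The public string $\boldsymbol\alpha=(\boldsymbol\alpha^{(1)},\ldots,\boldsymbol\alpha^{(k)})$ is uniform on $(\{0,1\}^n)^k$, and each row is indexed by $\mathbb Z_n$. The key $\mathbf Z$ is uniform on $\mathbb Z_n^k$ and independent of $\boldsymbol\alpha$. A message $\mathbf M\in\{0,1\}^m$ is encrypted as $\mathbf C=\mathbf M\oplus\mathbf X$, where
\[
X_i=\bigoplus_{j=1}^k\boldsymbol\alpha^{(j)}[Z_j+i-1],\qquad i\in[m].
\]
For a fixed key, different pad bits use disjoint sets of positions.

\subsubsection{Attack Model}
The classical model is that of \cite{MSR}.
\begin{itemize}
\item \textbf{Phase I}: The adversary sees $\boldsymbol\alpha$. A classical adversary stores an arbitrary function $\zeta\in\{0,1\}^\beta$ of it. A quantum adversary stores an arbitrary state $\rho(\boldsymbol\alpha)$ in a register $Q$ of $\beta$ qubits, and has no other memory.
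\item \textbf{Phase II}: The adversary receives $\mathbf Z$ and the encryption of one of two fixed messages $\mathbf M^0,\mathbf M^1$. After an arbitrary computation or measurement, she outputs a bit.
\end{itemize}
Her advantage is the absolute difference between her probabilities of outputting $1$ under the two messages. Random coins shared by the two phases do not help, since they can be fixed by averaging. Let $\Ac(\beta)$ and $\Aq(\beta)$ be the largest classical and quantum advantages, over all adversaries and message pairs.

\begin{theorem}[Classical storage]\label{th:c}
For all values of the parameters,
\begin{equation}\label{eq:cgen}
\Ac(\beta)\le\sqrt{2m}\,(8r/N)^{k/2}.
\end{equation}
If $m\le n/2$ and $16k\log n\le\beta\le kn$, then
\begin{equation}\label{eq:ctwo}
\frac1{10}\min\Big\{1,\sqrt{m(\gamma/3)^k}\Big\}\le\Ac(\beta)\le\sqrt{2m(17\gamma)^k}.
\end{equation}
\end{theorem}

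\begin{theorem}[Quantum storage]\label{th:q}
Let $\Lambda=2^{12}r/N$. If $\Lambda\le1$, then
\begin{equation}\label{eq:qgen}
\Aq(\beta)\le\min\Big\{m\Lambda^{k/2},\ \sqrt{m\Lambda^d\big(2+\ln(1/\Lambda)\big)^d}\Big\}.
\end{equation}
If $m\le n/2$ and $150k\log^2n\le\beta\le kn$, then
\begin{equation}\label{eq:qtwo}
\frac1{120}\,\Phi\Big(\frac{\gamma}{50\ell}\Big)\le\Aq(\beta)\le\Phi(2^{15}\gamma\ell),
\end{equation}
where $\ell=\log(2/\gamma)$ and $\Phi(y)=\min\{1,\,my^{k/2},\,\sqrt{my^d}\}$.
\end{theorem}

Let $\beta_{\mathrm c}$ and $\beta_{\mathrm q}$ be the least $\beta$ with $\Ac(\beta)\ge1/2$ and $\Aq(\beta)\ge1/2$, respectively.

\begin{corollary}\label{co:thr}
There are absolute constants $C,n_0$ such that, for all $n\ge n_0$, $k\ge2$, and $m\le n/2$,
\[
\frac1{92}\le\frac{\beta_{\mathrm c}}{kn\,m^{-1/k}}\le7,
\qquad
\frac1{C\log n}\le\frac{\beta_{\mathrm q}}{kn\,m^{-1/\lceil k/2\rceil}}\le C\log n .
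\]
\end{corollary}

\begin{corollary}\label{co:two}
Let $k=2$, let $n$ be a power of two, and let $m=n/2$, so that the key has $2\log n$ bits. Then
\[
\Ac(\beta)\le\frac{8(\beta+2\log n)}{\sqrt n},\qquad \Aq(\log n+1)\ge\frac12 .
\]
Moreover, if $\boldsymbol\alpha$ is replaced by any source of min-entropy at least $2n-\beta$, then $(\mathbf Z,\mathbf X)$ is within statistical distance $4(\beta+2\log n)/\sqrt n$ of uniform.
\end{corollary}

\begin{proof}
See Sections~\ref{sec:sec} and~\ref{sec:att} for all four statements.
\end{proof}

\begin{remark}
For fixed $k$, \eqref{eq:ctwo} determines the advantage up to a constant factor, and the dependence on the message length is $\sqrt m$. For fixed even $k$, \eqref{eq:qtwo} shows that a full factor $m$ is needed against quantum storage, up to powers of $\ell$.
\end{remark}

\begin{remark}\label{re:45}
Our upper bounds lose a constant factor in storage, and they give nothing at the particular value $\gamma=0.45$. The attack does apply there. For $\beta=\lfloor0.45kn\rfloor$ and large $n$, Section~\ref{sec:catt} gives $\Ac(\beta)\ge\frac1{10}\min\{1,\sqrt m\,2^{-0.44k}\}$.
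\end{remark}

\begin{remark}
Some restriction on $m$ is necessary. If $n$ is even and $m=n-1$, then $X_1\oplus X_3\oplus\cdots\oplus X_{n-1}$ is determined by the key and by the parities of the even and of the odd positions of each row. Hence $\Ac(2k)=1$, and the bound in \cite{MSR} cannot hold for every $m<n$. We use no result of that paper.
\end{remark}

\section{Proof of Security}\label{sec:sec}
We first prove a form of bit security in which the adversary knows an initial segment of every row. We then pass to the whole pad.

\begin{definition}
Let $x=(x_{j,t})\in\{\pm1\}^{k\times n}$. For $s\in[n]^k$, put $\chi_s=\prod_jx_{j,s_j}$ and $x_{<s}=(x_{j,t}:j\in[k],\,t<s_j)$. For a scalar or matrix-valued function $g$ of $x$, let $\sE^j_tg$ be its uniform average over $x_{j,t},\ldots,x_{j,n}$, with $\sE^j_{n+1}g=g$. Let $\sD^j_tg=\sE^j_t(x_{j,t}g)$, and put $\sE_s=\prod_j\sE^j_{s_j}$ and $\sD_s=\prod_j\sD^j_{s_j}$.
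\end{definition}

Operators on different rows commute. For uniform $x$, we have $\sE_sg=\E[g\mid x_{<s}]$ and $\sD_sg=\E[\chi_sg\mid x_{<s}]$. Also,
\begin{equation}\label{eq:mart}
\sE^j_{t+1}g=\sE^j_tg+x_{j,t}\,\sD^j_tg .
\end{equation}
In this section, $s$ is uniform on $\{m,\ldots,n\}^k$ whenever it is averaged, and $p=1+1/r\in(1,2]$. Note that $1-1/p=1/(r+1)$.

\begin{proposition}[Bit security]\label{pr:bit}
(a) Let $(x,\zeta)$ be a random pair, with $\zeta$ in a finite set, whose density with respect to the uniform distribution is at most $2^\beta$. Then
\[
\E_s\big[1-H(\chi_s\mid x_{<s},\zeta)\big]\le(8r/N)^k .
\]
(b) Let $x$ be uniform, let $Q$ hold a state $\rho(x)$ of $\beta$ qubits, and suppose $\Lambda\le1$. Then
\[
\E_{s,x}\|\sD_s\rho\|_1\le\Lambda^{k/2},\qquad
\E_s\,I(\chi_s;Q\mid x_{<s})\le\frac{\Lambda^d(2+\ln(1/\Lambda))^d}{2\ln2}.
\]
\end{proposition}

\subsection{Proof of Proposition~\ref{pr:bit}(a)}
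For $|g|\le w$, let $\psi(g,w)=g^2/w$, with $\psi(0,0)=0$. The first lemma measures the convexity of $\psi^p$.

\begin{lemma}\label{le:two}
Let $|g_\pm|\le w_\pm$. Put $g=\frac{g_++g_-}2$, $g'=\frac{g_+-g_-}2$, and $w=\frac{w_++w_-}2$. For $1<p\le2$,
\[
\psi(g',w)^p\le\frac4{p-1}\left(\frac{\psi(g_+,w_+)^p+\psi(g_-,w_-)^p}2-\psi(g,w)^p\right).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:two}.
\end{proof}

The same function $\psi^p$ appears on both sides, so the lemma can be iterated over the rows.

\begin{lemma}[Level-$k$ inequality with side information]\label{le:level}
For every $f:\{\pm1\}^{k\times n}\to[0,\infty)$ and $1<p\le2$, with $x$ uniform,
\[
\sum_{s\in[n]^k}\E_x\left(\frac{(\sD_sf)^2}{\sE_sf}\right)^p\le\Big(\frac4{p-1}\Big)^k\,\E_xf^p .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:level}.
\end{proof}

Let $f(x,\zeta)$ be the density in (a), and take expectations over uniform $(x,\zeta)$. Since $\E f=1$ and $f\le2^\beta$, we have $\E f^p\le2^{\beta/r}$. The pair $(x_{<s},\zeta)$ has density $\sE_sf$, and the conditional mean of $\chi_s$ given this pair is $b=\sD_sf/\sE_sf$. We use $1-h(\frac{1+b}2)\le b^2$, then Jensen's inequality, and then Lemma~\ref{le:level} for each $\zeta$:
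\begin{align*}
\E_s\big[1-H(\chi_s\mid x_{<s},\zeta)\big]
&\le\E\,\psi(\sD_sf,\sE_sf)
\le\big((4r/N)^k\,2^{\beta/r}\big)^{1/p}\\
&\le(4r/N)^k\,(n^k2^\beta)^{1/(r+1)}\le(8r/N)^k .
\end{align*}
The last step holds because $n^k2^\beta=2^{kr}$. This proves (a).

\subsection{Proof of Proposition~\ref{pr:bit}(b)}
The following lemma replaces Lemma~\ref{le:two}.

\begin{lemma}\label{le:mat}
Let $R_\pm\succeq0$, $R=\frac12(R_++R_-)$, and $V=\frac12(R_+^{1/2}-R_-^{1/2})$. For $1<p\le2$,
\[
\tr\,(V^2)^p\le\frac{16}{p-1}\left(\frac{\tr R_+^p+\tr R_-^p}2-\tr R^p\right).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:mat}.
\end{proof}

For a matrix-valued function $R$ of $(s,x)$, put $\Lp R=(\E_{s,x}\tr|R|^p)^{1/p}$. The next lemma writes $\sD_s\rho$ as a sum of products of two factors. In each product, every row makes one of the two factors smaller.

\begin{lemma}\label{le:fac}
Let $\kappa=2(16r/N)^{1/p}$. There are matrix-valued functions $F_L,G_L$ of $(s,x)$, indexed by $L\subseteq[k]$, such that
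\begin{gather*}
\sD_s\rho=\sum_LF_LG_L^*,\qquad F_LF_L^*\preceq\sE_s\rho,\qquad G_LG_L^*\preceq\sE_s\rho,\\
\Lp{F_LF_L^*}\le\kappa^{|L|},\qquad\Lp{G_LG_L^*}\le\kappa^{k-|L|}.
\end{gather*}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:fac}.
\end{proof}

The information about $\chi_s$ is controlled by the smaller factor of each product. This is the source of the exponent $\lceil k/2\rceil$.

\begin{lemma}\label{le:inf}
Let $\sigma\pm\Delta$ be density matrices. Suppose that $\Delta=\sum_LF_LG_L^*$ is a sum of $J$ terms with $F_LF_L^*\preceq\sigma$ and $G_LG_L^*\preceq\sigma$. Put $\phi=J\sum_L\min\{\|F_L\|_2^2,\|G_L\|_2^2\}$. If $\chi$ is a uniform sign and $Q$ is in state $\sigma+\chi\Delta$, then, for every $K\ge1$,
\[
(\ln2)\,I(\chi;Q)\le\tfrac12\phi\ln K+1/K .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:inf}.
\end{proof}

We have $\kappa\le(32r/N)\,n^{1/(r+1)}\le64r/N=\Lambda/64$. For a positive semidefinite function $R$ in dimension $2^\beta$, H\"older's inequality gives $\E\tr R\le2^{\beta/(r+1)}\Lp R\le2^k\Lp R$. Hence, the factors of Lemma~\ref{le:fac} satisfy
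\begin{equation}\label{eq:FG}
\E\|F_L\|_2^2\le2^k(\Lambda/64)^{|L|},\qquad\E\|G_L\|_2^2\le2^k(\Lambda/64)^{k-|L|}.
\end{equation}
From $\|FG^*\|_1\le\|F\|_2\|G\|_2$ and the Cauchy--Schwarz inequality, we get
\[
\E\|\sD_s\rho\|_1\le4^k(\Lambda/64)^{k/2}\le\Lambda^{k/2}.
\]
Given $x_{<s}$, the sign $\chi_s$ is uniform, and $Q$ is in state $\sE_s\rho+\chi_s\sD_s\rho$. So Lemma~\ref{le:inf} applies with $J=2^k$. Since $\max\{|L|,k-|L|\}\ge d$ and $k\le2d$, \eqref{eq:FG} gives $\E\phi\le8^k(\Lambda/64)^d\le\Lambda^d$. With $K=\Lambda^{-d}$, we obtain
\[
(2\ln2)\,\E_sI(\chi_s;Q\mid x_{<s})\le\Lambda^d\big(2+d\ln(1/\Lambda)\big)\le\Lambda^d\big(2+\ln(1/\Lambda)\big)^d .
\]
This proves (b).

\subsection{Proof of the Upper Bounds in Theorems~\ref{th:c} and~\ref{th:q}}
Let $\delta$ be the statistical (or trace) distance between the joint state of the key, the storage, and the pad, and the same state with an independent uniform pad. In the latter case, the adversary's view does not depend on the message. By the triangle inequality, her advantage is at most $2\delta$.

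Fix $i\in[m]$. Choose $s$ uniformly from $\{m,\ldots,n\}^k$, independently of everything else, and put
\[
c_j=Z_j+i-1-s_j\in\mathbb Z_n,\qquad x_{j,t}=(-1)^{\boldsymbol\alpha^{(j)}[c_j+t]}\quad(t\in[n]).
\]
The vector of cuts $c$ is uniform and independent of $s$, and $(c,s)$ determines $\mathbf Z$. We have $(-1)^{X_i}=\chi_s$. For $i'<i$, the bit $X_{i'}$ uses position $s_j-(i-i')\ge1$ of row $j$. Thus, $X_{<i}=(X_1,\ldots,X_{i-1})$ is a function of $x_{<s}$. For each fixed $c$, the storage depends only on $x$, so we may apply Proposition~\ref{pr:bit} and then average over $c$.

For classical storage, $(x,\zeta)$ has density $2^\beta\Pr(\zeta\mid x)\le2^\beta$. Conditioning reduces entropy, so
\[
1-H(X_i\mid X_{<i},\zeta,\mathbf Z)\le\E_{c,s}\big[1-H(\chi_s\mid x_{<s},\zeta)\big]\le(8r/N)^k .
\]
The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:delta}
(2\delta)^2\le2\ln2\,\big(m-H(\mathbf X\mid\zeta,\mathbf Z)\big)\le2m(8r/N)^k,
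\end{equation}
which proves \eqref{eq:cgen}. The same argument proves \eqref{eq:delta} when $\zeta$ takes a single value and $\boldsymbol\alpha$ has min-entropy at least $kn-\beta$. Under the assumptions of \eqref{eq:ctwo}, we have $N\ge n/2$ and $r\le\frac{17}{16}\gamma n$, so $8r/N\le17\gamma$.

For quantum storage, replace $X_m,\ldots,X_1$ by independent uniform bits, one at a time. The triangle inequality and the convexity of the trace norm give
\[
2\delta\le\sum_{i=1}^m\E\,\big\|\E[(-1)^{X_i}\rho\mid X_{<i},\mathbf Z]\big\|_1\le\sum_{i=1}^m\E_{c,s,x}\|\sD_s\rho\|_1\le m\Lambda^{k/2}.
\]
Since $\chi_s$ is independent of $x_{<s}$, we also have
\[
I(X_i;Q\mid X_{<i},\mathbf Z)\le\E_{c,s}I(\chi_s;Q,x_{<s})=\E_{c,s}I(\chi_s;Q\mid x_{<s}).
\]
The quantum Pinsker inequality gives $(2\delta)^2\le2\ln2\cdot I(\mathbf X;Q\mid\mathbf Z)$. The chain rule and Proposition~\ref{pr:bit}(b) now prove \eqref{eq:qgen}.

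Under the assumptions of \eqref{eq:qtwo}, we have $\gamma\le\Lambda\le2^{14}\gamma$. If $\Lambda>1$, then $\Phi(2^{15}\gamma\ell)=1$ and there is nothing to prove. Otherwise, $\Lambda(2+\ln(1/\Lambda))\le2^{15}\gamma\ell$, and the upper bound follows from \eqref{eq:qgen}.

\section{The Attacks}\label{sec:att}
In this section, $x_{j,t}=(-1)^{\boldsymbol\alpha^{(j)}[t]}$ for $t\in\mathbb Z_n$, and the messages are $0^m$ and $1^m$. Both attacks obtain a weak observation of each pad bit and combine these observations by the following lemma.

\begin{lemma}\label{le:test}
Let $0<\pi,\eta\le1$. Let $\xi_1,\ldots,\xi_m\in\{0,\pm1\}$ be independent, with $\Pr(\xi_i\ne0)=\pi$ and $\E[\xi_i\mid\xi_i\neq0]=\eta$. The statistical distance $\tau(\pi,\eta)$ between $(\xi_i)_i$ and $(-\xi_i)_i$ satisfies
\begin{align}
\tau(1,\eta)&\ge\tfrac15\min\{1,\eta\sqrt m\},\label{eq:t1}\\
\tau(\pi,\eta)&\ge\tfrac1{60}\min\{1,\,m\pi\eta,\,\sqrt{m\pi\eta^2}\},\label{eq:t2}\\
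\tau(\pi,\eta)&\ge1-\exp(-m\pi\eta^2/2).\label{eq:t3}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:test}.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{th:c}}\label{sec:catt}
The adversary stores the index of a codeword that looks like a noisy copy of $x$, using the likelihood encoder of \cite{Cuff}. Fix $0<\theta<1$. The function $\lambda(z)=\prod_{j,t}(1+\theta z_{j,t})$ is the density of an array of independent signs of mean $\theta$. Use shared coins to draw $2^\beta$ independent uniform arrays $y^\zeta\in\{\pm1\}^{k\times n}$, and put $q(x)=2^{-\beta}\sum_\zeta\lambda(xy^\zeta)$, where products of arrays are entrywise. On seeing $x$, the adversary stores $\zeta$ with probability $2^{-\beta}\lambda(xy^\zeta)/q(x)$.

Compare this with an ideal experiment in which $\zeta$ is uniform and $x=y^\zeta z$, for an independent $z$ of density $\lambda$. There, given the codewords, $x$ has density $q$, and the conditional law of $\zeta$ given $x$ is the one just described. The two experiments are therefore at statistical distance $\frac12\E|q-1|$, where the expectation is over the codewords and uniform $x$.

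In Phase II, the adversary computes $\xi_i=(-1)^{C_i}\prod_jy^\zeta_{j,Z_j+i-1}$. In the ideal experiment, these signs are independent, with mean $\theta^k$ under $0^m$ and mean $-\theta^k$ under $1^m$. Hence,
\begin{equation}\label{eq:soft}
\Ac(\beta)\ge\tau(1,\theta^k)-\E|q-1| .
\end{equation}
Let $\gamma\le1$ and take $\theta^2=\gamma/3$. Since $q(x)$ is an average of $2^\beta$ independent variables of mean one,
\[
\E(q-1)^2\le2^{-\beta}(1+\theta^2)^{kn}\le2^{-\beta}e^{\beta/3}\le2^{-\beta/2}.
\]
It follows that
\begin{equation}\label{eq:catt}
\Ac(\beta)\ge\tau\big(1,(\gamma/3)^{k/2}\big)-2^{-\beta/4}.
\end{equation}
If $\beta\ge16k\log n$, then $\gamma/3\ge1/n$ and $2^{-\beta/4}\le n^{-4k}\le\frac1{10}n^{-k/2}$. Together with \eqref{eq:t1}, this proves the lower bound in \eqref{eq:ctwo}.

For Remark~\ref{re:45}, take $\theta=0.74$ and split $\lambda$ according to whether it exceeds $T=2^{0.446kn}$. Bounding the lower part by its variance and the upper part by its mean gives
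\[
\E|q-1|\le\sqrt{T2^{-\beta}}+2\Pr\nolimits_{z\sim\lambda}(\lambda(z)>T).
\]
Under $\lambda$, the variable $\log\lambda(z)$ is a sum of $kn$ bounded independent terms of mean $1-h(0.13)<0.443$. By Hoeffding's inequality, $\E|q-1|\le2^{-\Omega(kn)}$. Since $0.74>2^{-0.44}$, the remark follows from \eqref{eq:soft} and \eqref{eq:t1}.

\subsection{Proof of the Lower Bound in Theorem~\ref{th:q}}
Let $\gamma\le1$, $u=\gamma/(8\ell)$, and $\varepsilon=u/6$. Consider the state of $kn$ qubits
\[
|\Psi_x\rangle=\bigotimes_{j,t}\big(\sqrt{1-\varepsilon}\,|0\rangle+x_{j,t}\sqrt\varepsilon\,|1\rangle\big).
\]
The adversary stores its normalized projection onto the strings of Hamming weight at most $ukn$. These strings span a space of dimension at most $2^{h(u)kn}\le2^\beta$, because
\[
h(u)\le u\log(e/u)=u\big(\ell+\log(4e\ell)\big)\le8\ell u=\gamma .
\]
The Hamming weight in $|\Psi_x\rangle$ is binomial with mean $ukn/6$. By the Chernoff bound, the discarded part has squared norm at most $2^{-ukn}=2^{-\beta/(8\ell)}$. Thus, the stored state is within trace distance $2^{-\beta/(16\ell)}$ of $|\Psi_x\rangle$, and we analyze Phase II on $|\Psi_x\rangle$.

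Fix $a\in\{0,1\}^k$ of weight $k-d$, and let $\bar a$ be its complement. For each $i$, the adversary measures the $k$ qubits at the positions used by $X_i$. The outcomes $\pm1$ correspond to the vectors $(|a\rangle\pm|\bar a\rangle)/\sqrt2$, and the outcome $0$ corresponds to their orthogonal complement. Define $A\ge B>0$ by
\[
A^2=\varepsilon^{k-d}(1-\varepsilon)^d,\qquad B^2=\varepsilon^d(1-\varepsilon)^{k-d}.
\]
The outcomes $\pm1$ have probabilities $\frac12(A^2+B^2)\pm AB(-1)^{X_i}$. Let $\xi_i$ be the outcome multiplied by $(-1)^{C_i}$. Under $0^m$, these variables are as in Lemma~\ref{le:test}, with $\pi=A^2+B^2$ and $\eta=2AB/\pi$. Under $1^m$, their signs are reversed. Put $\gamma'=\gamma/(50\ell)$, so that $\gamma'\le\varepsilon(1-\varepsilon)$. Then
\begin{equation}\label{eq:qatt}
\pi\eta\ge2\gamma'^{\,k/2},\qquad\pi\eta^2\ge2B^2\ge2\gamma'^{\,d},\qquad\Aq(\beta)\ge\tau(\pi,\eta)-2^{1-\beta/(16\ell)}.
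\end{equation}
By \eqref{eq:t2}, $\tau(\pi,\eta)\ge\Phi(\gamma')/60$. If $\beta\ge150k\log^2n$, then $\ell\le\log n$ and $\gamma'\ge1/n$, so $\Phi(\gamma')\ge n^{-k/2}$. The error term in \eqref{eq:qatt} is then at most $2n^{-9k}\le n^{-k/2}/120$. This proves the lower bound in \eqref{eq:qtwo}.

\subsection{Proof of Corollaries~\ref{co:thr} and~\ref{co:two}}
We begin with the upper bounds on the thresholds. Storing all $kn$ bits gives advantage one, so we may assume that the following values of $\beta$ are at most $kn$. For $\beta=\lceil6kn\,m^{-1/k}\rceil$, we have $m(\gamma/3)^k\ge4$ and $\beta\ge12$. By \eqref{eq:catt} and \eqref{eq:t3}, $\Ac(\beta)\ge1-e^{-2}-2^{-3}>1/2$. For $\beta=\lceil100kn\,m^{-1/d}\log n\rceil$, we have $\ell\le\log n$, $m\gamma'^{\,d}\ge2$, and $\beta/(16\ell)\ge25$. By \eqref{eq:qatt} and \eqref{eq:t3}, $\Aq(\beta)\ge1-e^{-2}-2^{-24}>1/2$.

Conversely, suppose that $\Ac(\beta)\ge1/2$. Then \eqref{eq:cgen} gives $r\ge\frac n{16}(8m)^{-1/k}\ge n\,m^{-1/k}/46$. This is at least $\sqrt n/46$, which exceeds $2\log n$ for large $n$. Hence, $\beta=k(r-\log n)\ge kr/2$, as required.

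Now suppose that $\Aq(\beta)\ge1/2$, and note that $1/n\le\Lambda\le2^{13}r/n$. Either $\Lambda>1$, or \eqref{eq:qgen} gives $\Lambda(2+\ln n)\ge(4m)^{-1/d}$. In both cases, $r=\Omega(n\,m^{-1/d}/\log n)$. For $k\ge3$ and large $n$, this exceeds $2\log n$, and again $\beta\ge kr/2$. For $k=2$, the first term of \eqref{eq:qgen} gives $\Lambda\ge1/(2m)$, so $r=\Omega(n/m)$. Since $r\le2\beta\log n$, Corollary~\ref{co:thr} follows.

The two classical claims of Corollary~\ref{co:two} are instances of \eqref{eq:delta}. For the quantum claim, we use the protocol of \cite{BJK,GKKRW}. The adversary stores $(2n)^{-1/2}\sum_{j,t}x_{j,t}|j,t\rangle$ in $\log n+1$ qubits. She measures in an orthonormal basis containing the vectors
\[
\big(|1,Z_1+i-1\rangle\pm|2,Z_2+i-1\rangle\big)/\sqrt2,\qquad i\in[m].
\]
With probability $m/n=1/2$, she obtains one of them. Its sign equals $(-1)^{X_i}$, and she outputs the message bit $C_i\oplus X_i$. Otherwise, she outputs $0$. Her advantage is $1/2$.

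\section{Conclusions}\label{sec:con}
For $k\ge2$, $m\le n/2$, and large $n$, we determined the storage needed to break Maurer's protocol, within a constant factor for bits and within a logarithmic factor for qubits. In this range, no recording function improves on storing original bits by more than a constant factor in the threshold, while quantum storage in effect reduces the number of rows from $k$ to $\lceil k/2\rceil$. We have not determined the leading constant of the classical threshold or the logarithmic factors of the quantum one.

\section{Appendix}
\subsection{Proof of Lemma~\ref{le:two}}\label{ap:two}
Put $v_\pm=\psi(g_\pm,w_\pm)$, $v=\psi(g,w)$, $\bar v=\frac12(v_++v_-)$, and $v'=\frac12(v_+-v_-)$. By continuity, we may assume that $w_\pm>0$ and $\bar v>0$. Consider the following vectors in $\mathbb R^2$:
\[
a=\frac1{\sqrt2}\Big(\frac{g_+}{\sqrt{w_+}},\frac{g_-}{\sqrt{w_-}}\Big),\quad
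a'=\frac1{\sqrt2}\Big(\frac{g_+}{\sqrt{w_+}},-\frac{g_-}{\sqrt{w_-}}\Big),\quad
b=\frac{(\sqrt{w_+},\sqrt{w_-})}{\sqrt{2w}} .
\]
They satisfy $|b|=1$, $|a|^2=|a'|^2=\bar v$, and
\[
\langle a,a'\rangle=v',\qquad\langle a,b\rangle^2=v,\qquad\langle a',b\rangle^2=\psi(g',w).
\]
In particular, both $v$ and $\psi(g',w)$ are at most $\bar v$. The component of $b$ parallel to $a$ has length at most one, and the orthogonal component has length $\sqrt{1-v/\bar v}$. Therefore,
\[
|\langle a',b\rangle|\le|v'|/\sqrt{\bar v}+\sqrt{\bar v-v},
\]
and so
\begin{equation}\label{eq:split}
\psi(g',w)^p\le\bar v^{\,p-1}\psi(g',w)\le2\bar v^{\,p-2}v'^2+2\bar v^{\,p-1}(\bar v-v).
\end{equation}
For $1<p\le2$, the even coefficients of the binomial series of $(1+y)^p$ are nonnegative. Taking $y=\pm v'/\bar v$ gives
\[
\tfrac12(v_+^p+v_-^p)-\bar v^{\,p}\ge\tfrac{p-1}2\,\bar v^{\,p-2}v'^2 .
\]
Also, $\bar v^{\,p}-v^p\ge\bar v^{\,p-1}(\bar v-v)$, because $v\le\bar v$. Substituting these two bounds into \eqref{eq:split} and using $2\le4/(p-1)$ proves the lemma.

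\subsection{Proof of Lemma~\ref{le:level}}\label{ap:level}
Let $g,w$ be functions of $x$ with $|g|\le w$, and fix a row $j$. Apply Lemma~\ref{le:two} to the two values of $(\sE^j_{t+1}g,\sE^j_{t+1}w)$ at $x_{j,t}=\pm1$. By \eqref{eq:mart},
\[
\E\,\psi(\sD^j_tg,\sE^j_tw)^p\le\frac4{p-1}\Big(\E\,\psi(\sE^j_{t+1}g,\sE^j_{t+1}w)^p-\E\,\psi(\sE^j_tg,\sE^j_tw)^p\Big).
\]
The right-hand side telescopes, so
\[
\sum_{t=1}^n\E\,\psi(\sD^j_tg,\sE^j_tw)^p\le\frac4{p-1}\,\E\,\psi(g,w)^p .
\]
Each new pair again satisfies $|\sD^j_tg|\le\sE^j_tw$. Start with $g=w=f$, for which $\psi(g,w)=f$, and apply this inequality for $j=1,\ldots,k$ in turn.

\subsection{Proof of Lemma~\ref{le:mat}}\label{ap:mat}
By continuity, we may assume that $R_\pm$ are positive definite and that $p<2$. Let $\Delta=\frac12(R_+-R_-)$, $R_u=R+u\Delta$, and $\varphi(u)=\tr R_u^p$ for $|u|\le1$. Since $-R\preceq\Delta\preceq R$,
\begin{equation}\label{eq:order}
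(1-|u|)R\preceq R_u\preceq2R .
\end{equation}
We have $\varphi'(u)=p\tr(R_u^{p-1}\Delta)$ and $y^{p-1}=c_p\int_0^\infty\frac y{y+z}z^{p-2}\,dz$, with $c_p>0$. Hence, $\varphi''(u)=\mathcal Q(R_u)$, where
\[
\mathcal Q(S)=p\,c_p\int_0^\infty\tr\big(\Delta(S+z)^{-1}\Delta(S+z)^{-1}\big)z^{p-1}\,dz .
\]
Inversion reverses the order $\preceq$, and $\tr(\Delta Y\Delta Y)$ is increasing in $Y\succeq0$. So $\mathcal Q$ is decreasing. It is also homogeneous of degree $p-2$. By \eqref{eq:order}, for $|u|<1$,
\begin{equation}\label{eq:hess}
\tfrac12\mathcal Q(R)\le\varphi''(u)\le(1-|u|)^{p-2}\mathcal Q(R).
\end{equation}
The left inequality gives
\begin{equation}\label{eq:gap}
\frac{\varphi(1)+\varphi(-1)}2-\varphi(0)=\frac12\int_{-1}^1(1-|u|)\varphi''(u)\,du\ge\frac14\mathcal Q(R).
\end{equation}

Let $W_u=\frac{d}{du}R_u^{1/2}$. In an eigenbasis of $R_u$ with eigenvalues $\mu_a$, we have $\Delta_{ab}=(\sqrt{\mu_a}+\sqrt{\mu_b})(W_u)_{ab}$. Reading a divided difference as a derivative when $\mu_a=\mu_b$, we obtain
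\begin{align*}
\varphi''(u)&=p\sum_{a,b}\frac{\mu_a^{p-1}-\mu_b^{p-1}}{\mu_a-\mu_b}|\Delta_{ab}|^2
\ge(p-1)\sum_{a,b}\max\{\mu_a,\mu_b\}^{p-2}|\Delta_{ab}|^2\\
&\ge(p-1)\tr(R_u^{p-1}W_u^2)\ge(p-1)(1-|u|)^{p-1}\tr(R^{p-1}W_u^2).
\end{align*}
The last step uses \eqref{eq:order} and the operator monotonicity of $y^{p-1}$. Comparing with the right inequality of \eqref{eq:hess} gives
\[
\|R^{(p-1)/2}W_u\|_2^2\le\frac{\mathcal Q(R)}{(p-1)(1-|u|)} .
\]
Now $V=\frac12\int_{-1}^1W_u\,du$ and $\frac12\int_{-1}^1(1-|u|)^{-1/2}du=2$. By the triangle inequality, $\tr(R^{p-1}V^2)\le4\mathcal Q(R)/(p-1)$.

Finally, $R=U^2+V^2$ with $U=\frac12(R_+^{1/2}+R_-^{1/2})$. So $V^2\preceq R$, and operator monotonicity gives $\tr(V^2)^p\le\tr(R^{p-1}V^2)$. The lemma follows from \eqref{eq:gap}.

\subsection{Proof of Lemma~\ref{le:fac}}\label{ap:fac}
The norm $\Lp\cdot$ is monotone on positive semidefinite functions. It does not increase under averaging over coordinates of $x$, or under passing to a diagonal block.

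Put $\Delta_j=\sD^j_{s_j}\cdots\sD^1_{s_1}\rho$ and $\sigma_j=\sE^j_{s_j}\cdots\sE^1_{s_1}\rho$. We construct by induction functions $F_L,G_L$ of $(s_1,\ldots,s_j,x)$, for $L\subseteq[j]$, such that
\begin{gather*}
\Delta_j=\sum_{L\subseteq[j]}F_LG_L^*,\qquad F_LF_L^*\preceq\sigma_j,\qquad G_LG_L^*\preceq\sigma_j,\\
\Lp{F_LF_L^*}\le\kappa^{|L|},\qquad\Lp{G_LG_L^*}\le\kappa^{j-|L|}.
\end{gather*}
For $j=0$, take $F_\emptyset=G_\emptyset=\rho^{1/2}$, and note that $\tr\rho^p\le1$.

For the step from $j-1$ to $j$, fix $L\subseteq[j-1]$. Write $F,G$ for its factors, and put $a=\kappa^{|L|}$ and $b=\kappa^{j-1-|L|}$. Define
\[
Y=\begin{pmatrix}F/\sqrt a\\ G/\sqrt b\end{pmatrix},\qquad R=YY^* .
\]
The matrix $R$ has the same nonzero eigenvalues as $Y^*Y=F^*F/a+G^*G/b$, so $\Lp R\le2$. Let $P_1=(\mathrm{Id}\ \ 0)$ and $P_2=(0\ \ \mathrm{Id})$. Then
\[
FF^*=aP_1RP_1^*,\qquad GG^*=bP_2RP_2^*,\qquad FG^*=\sqrt{ab}\,P_1RP_2^* .
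\]

For $t\in[n]$, let $R_{t,\pm}\succeq0$ be the two values of $\sE^j_{t+1}R$ at $x_{j,t}=\pm1$. Define Hermitian matrices $U_t,V_t$ by $R_{t,\pm}^{1/2}=U_t\pm V_t$. By \eqref{eq:mart},
\[
\sE^j_tR=U_t^2+V_t^2,\qquad\sD^j_tR=V_tU_t+U_tV_t .
\]
Lemma~\ref{le:mat} and a telescoping sum give $\sum_t\E\tr(V_t^2)^p\le16r\,\E\tr R^p\le16r\,2^p$. Put $U=U_{s_j}$ and $V=V_{s_j}$. The function $R$ does not depend on $s_j$, which is uniform on $N$ values. Hence, $\Lp{V^2}\le\kappa$. We have
\[
\sD^j_{s_j}(FG^*)=(\sqrt aP_1V)(\sqrt bP_2U)^*+(\sqrt aP_1U)(\sqrt bP_2V)^* .
\]
Take the first pair of factors for $L\cup\{j\}$ and the second pair for $L$. Summing over $L$ gives the required formula for $\Delta_j$.

To check the bounds, observe that
\begin{align*}
aP_1U^2P_1^*+aP_1V^2P_1^*&=\sE^j_{s_j}(FF^*)\preceq\sigma_j,\\
bP_2U^2P_2^*+bP_2V^2P_2^*&=\sE^j_{s_j}(GG^*)\preceq\sigma_j .
\end{align*}
This proves the order relations for all four factors. It also gives $\Lp{aP_1U^2P_1^*}\le a$ and $\Lp{bP_2U^2P_2^*}\le b$. Finally, $\Lp{V^2}\le\kappa$ gives $\Lp{aP_1V^2P_1^*}\le a\kappa$ and $\Lp{bP_2V^2P_2^*}\le b\kappa$. This completes the induction.

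\subsection{Proof of Lemma~\ref{le:inf}}\label{ap:inf}
Let $\mathrm{Fid}=\|\sqrt{\sigma+\Delta}\sqrt{\sigma-\Delta}\|_1$. By the theorem of Fuchs and Caves \cite{FC}, there is a measurement $\{P_a\}$ such that $\mathrm{Fid}=\sum_a\sqrt{\sigma_a^2-\Delta_a^2}$, where $\sigma_a=\tr P_a\sigma$ and $\Delta_a=\tr P_a\Delta$. Since $|\Delta_a|\le\sigma_a$, we may omit outcomes with $\sigma_a=0$. For each $L$, the Cauchy--Schwarz inequality gives
\[
|\tr P_aF_LG_L^*|^2\le\tr(P_aF_LF_L^*)\,\tr(P_aG_LG_L^*).
\]
Either factor on the right is at most $\sigma_a$. Hence,
\[
\sum_a\frac{|\tr P_aF_LG_L^*|^2}{\sigma_a}\le\min\{\|F_L\|_2^2,\|G_L\|_2^2\}.
\]
Applying the Cauchy--Schwarz inequality to the sum over $L$ gives $\sum_a\Delta_a^2/\sigma_a\le\phi$. Therefore, $\mathrm{Fid}\ge\sum_a(\sigma_a-\Delta_a^2/\sigma_a)\ge1-\phi$.

The rest is the standard fidelity bound on the Holevo information \cite{RFZ}. By Uhlmann's theorem, $\sigma\pm\Delta$ have purifications with inner product $\mathrm{Fid}$. The equal mixture of these purifications has eigenvalues $(1\pm\mathrm{Fid})/2$. By data processing, $I(\chi;Q)\le h(y)$, where $y=(1-\mathrm{Fid})/2\le\phi/2$. Finally, $\ln z\le z-1$ gives
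\[
(\ln2)\,h(y)\le y\ln(e/y)\le y\ln K+1/K .
\]

\subsection{Proof of Lemma~\ref{le:test}}\label{ap:test}
Suppose first that $\pi=1$. Let $\nu$ be the largest odd integer that does not exceed $\min\{m,\eta^{-2}\}$, so that $\nu\ge\frac13\min\{m,\eta^{-2}\}$. The distance is at least the mean of the majority of $\xi_1,\ldots,\xi_\nu$. Differentiating this mean with respect to the bias shows that it equals
\[
\nu\binom{\nu-1}{(\nu-1)/2}2^{1-\nu}\int_0^\eta(1-u^2)^{(\nu-1)/2}\,du .
\]
The coefficient in front of the integral is at least $\sqrt{\nu/2}$. The integrand is at least $1/2$, because $\nu\eta^2\le1$. So the mean is at least $\eta\sqrt{\nu/8}$, which proves \eqref{eq:t1}.

In general, the set of nonzero coordinates has the same law in both cases. Its size $S$ has mean $\mu=m\pi$ and second moment at most $\mu+\mu^2$. By the Paley--Zygmund inequality, $\Pr(S>\mu/2)\ge\frac18\min\{1,\mu\}$. Conditioning on this set and applying \eqref{eq:t1} gives
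\[
\tau(\pi,\eta)\ge\tfrac1{40}\min\{1,\mu\}\,\min\big\{1,\eta\sqrt{\max\{1,\mu/2\}}\big\}.
\]
For $\mu\le1$, this equals $\mu\eta/40$. For $\mu>1$, it is at least $\frac1{60}\min\{1,\eta\sqrt\mu\}$. This proves \eqref{eq:t2}.

Finally, $1-\tau(\pi,\eta)$ is at most the Bhattacharyya coefficient of the two laws, which is
\[
\big(1-\pi+\pi\sqrt{1-\eta^2}\big)^m\le\exp(-m\pi\eta^2/2).
\]
This proves \eqref{eq:t3}.

\end{document}
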